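# Least Favourable Spectra under a Condition Number Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling noise can make a well-conditioned covariance matrix look ill-conditioned. We ask which covariance matrices with condition number at most $\kappa$ are most prone to this. For Gaussian data, in every dimension $p\ge2$ and at every sample size $n\ge p$, we show that a worst matrix has exactly two distinct eigenvalues, in the ratio $\kappa$. In the most favourable matrix with condition number $\kappa$, all eigenvalues other than the two extremes coincide. Both facts follow from a general theorem: the probability that the log sample eigenvalues fall in a permutation-invariant convex set is log-concave in the log population eigenvalues. As a result, the likelihood ratio test of a condition number constraint can be calibrated exactly from $p-1$ fully specified distributions. We also obtain finite-sample confidence bounds for the population condition number that are optimal among monotone functions of the sample condition number. Their critical values have closed-form limits when $p$ grows in proportion to $n$.

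**Keywords:** condition number; covariance estimation; least favourable distribution; likelihood ratio test; log-concavity; majorization; Wishart distribution

## 1 Introduction

Let $x_1,\dots,x_n$ be independent $N_p(0,\Sigma)$ vectors, with $n\ge p\ge2$. The sample covariance matrix and, up to a constant, the log-likelihood are

$$S=\frac1n\sum_{i=1}^nx_ix_i^T,\qquad \ell(\Sigma)=-\frac n2\{\operatorname{tr}(\Sigma^{-1}S)+\log\det\Sigma\}.$$

Write $\operatorname{cond}(\cdot)$ for the ratio of the largest to the smallest eigenvalue. Won, Lim, Kim and Rajaratnam (2013) estimate $\Sigma$ by the solution $\hat\Sigma(\kappa)$ of

$$\text{maximize }\ \ell(\Sigma)\quad\text{subject to }\ \operatorname{cond}(\Sigma)\le\kappa.\tag{1}$$

Their motivation is that $S$ is often ill-conditioned when $\Sigma$ is not. The constraint in (1) can therefore bind for two reasons: it may be false, or the sample may have exaggerated the spread of the spectrum. To tell these apart, one must know how large the exaggeration can be when the constraint is true. This leads to the problem studied here:

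$$\text{maximize }\ \operatorname{pr}_\Sigma\{\operatorname{cond}(S)>t\}\quad\text{subject to }\ \operatorname{cond}(\Sigma)\le\kappa.\tag{2}$$

The difficulty is that this probability depends on the whole spectrum, including the $p-2$ interior eigenvalues that the constraint leaves free.

The distribution of $\operatorname{cond}(S)$ was studied by Edelman (1988) for $\Sigma=I$, and by Ratnarajah et al. (2005) for correlated complex data. Results that compare different spectra are mostly monotonicity theorems. Anderson and Das Gupta (1964) treat statistics that increase in every eigenvalue, which $\operatorname{cond}(S)$ does not. Gleser (1966) and Carter and Srivastava (1977) treat the likelihood ratio test of sphericity. A recent preprint (arXiv:2612.20596) orders the lower tail of the smallest eigenvalue by majorization of the precision spectrum, and credits Perlman with comparisons of Wishart probabilities under log-majorization. Such comparisons cannot settle (2). For $1<\nu<\kappa$, the spectrum $(\kappa,\nu,1)$ is not log-majorized by any multiple of $(\kappa,1,1)$ or $(\kappa,\kappa,1)$.

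The closest predecessor of our main theorem is the (B)-theorem of Cordero-Erausquin et al. (2004). It says that the Gaussian measure of a centrally symmetric convex set is log-concave in the logarithms of the coordinate scales. This covers an upper bound on the largest eigenvalue of $S$. It does not cover a bound on the condition number, because well-conditioned data matrices do not form a convex set. Reversing the sign of one variable preserves $\operatorname{cond}(S)$, while the average of the two data matrices is rank deficient.

### 1.1 Bounds that separate the population from the noise

Take $\Sigma$ diagonal, with decreasing entries and condition number $\kappa$. The law of $W=\Sigma^{-1/2}S\Sigma^{-1/2}$ does not depend on $\Sigma$, and

$$\kappa\,W_{11}(W^{-1})_{pp}\ \le\ \operatorname{cond}(S)\ \le\ \kappa\operatorname{cond}(W).\tag{3}$$

The left inequality uses the pivots of Anderson (1965). The right one gives the lower confidence bound implied by the confidence set of Dümbgen (1998). These are the best earlier finite-sample bounds that we know of. The right side charges for the worst possible alignment of $W$ with $\Sigma$, and Section 5 shows that it can be too large by a factor of nearly two when $n=2p$.

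### 1.2 Exact bounds from log-concavity

We show that, for $\kappa,t>1$, every solution of (2) is, up to scale and rotation, one of

$$\Sigma_k(\kappa)=\operatorname{diag}(\underbrace{\kappa,\dots,\kappa}_{k},\underbrace{1,\dots,1}_{p-k}),\qquad k=1,\dots,p-1.\tag{4}$$

The same holds for a large class of statistics, including the likelihood ratio attached to (1).

Section 2 derives this from a log-concavity theorem for Wishart spectra. Section 3 gives exact tests and confidence bounds, and Section 4 treats Bayesian tests. Section 5 finds the worst multiplicity $k$ and the sharp replacement for (3) in high dimensions. Section 6 extends the result to two samples, with portfolio rebalancing as the application.

## 2 Log-concavity in the population spectrum

### 2.1 Derivation of the main inequality

Let $y$ be the vector of logarithms of the eigenvalues $l_1\ge\dots\ge l_p$ of $S$. Its law depends only on the vector $s\in\mathbb R^p$ of log eigenvalues of $\Sigma$, listed in any order. We write $\mathbf E_s$ and $\operatorname{pr}_s$ accordingly. A function is called *symmetric* if it is invariant under permutations of the coordinates. Log-concave functions may take the value zero.

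The argument adds one variable at a time. For $a=(d,u,b)\in\mathbb R^{m-1}\times\mathbb R^{m-1}\times\mathbb R$, define the $m\times m$ matrix

$$A(a)=\begin{pmatrix}e^{d_1/2}&&&\\&\ddots&&\\&&e^{d_{m-1}/2}&\\e^{u_1/2}&\cdots&e^{u_{m-1}/2}&e^{b/2}\end{pmatrix},\tag{5}$$

with zeros elsewhere. Let $\eta(a)$ be the decreasing vector of log eigenvalues of $A(a)A(a)^T$. For $m=1$ this means $\eta(b)=b$.

Let $g_1,\dots,g_p$ be independent $N_n(0,I)$ vectors, and let $Y_m$ have rows $e^{s_j/2}g_j^T/\sqrt n$ for $j\le m$. Write $y^{(m)}$ for the log eigenvalues of $Y_mY_m^T$, so that $y^{(p)}$ has the law of $y$. The next lemma is the broken-arrow recursion of Dubbs et al. (2013), written in logarithms.

**Lemma 1**—*Given $g_1,\dots,g_{m-1}$, the vector $y^{(m)}$ has the law of*

$$\eta\big(y^{(m-1)},\ s_m\mathbf 1+\xi,\ s_m+\zeta\big),$$

*where $\xi_1,\dots,\xi_{m-1},\zeta$ are independent, $ne^{\xi_i}\sim\chi^2_1$ and $ne^{\zeta}\sim\chi^2_{n-m+1}$.*

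**Proof:** See the Appendix.

The key observation is that, in these coordinates, each step of the recursion respects log-concavity.

**Lemma 2**—*If $F(y,\theta)$ is log-concave on $\mathbb R^m\times\mathbb R^r$ and symmetric in $y$, then $F(\eta(a),\theta)$ is log-concave in $(a,\theta)$.*

**Proof:** See the Appendix.

The proof joins two known devices. The nonzero entries of (5) form a tree on the rows and columns, so the singular values depend only on the moduli of the entries; see Demmel and Gragg (1993) for such acyclic patterns. Complex interpolation of exterior powers, as in Hiai et al. (2017), then gives a majorization inequality. Since the logarithm of a chi-squared variable has a log-concave density, the noise can be integrated out one step at a time.

**Theorem 1**—*Let $n\ge p$, and let $F(y,\theta)$ be a bounded Borel log-concave function on $\mathbb R^p\times\mathbb R^r$ that is symmetric in $y$. Then*

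$$(s,\theta)\longmapsto\mathbf E_sF(y,\theta)$$

*is log-concave, and symmetric in $s$. In particular, $\operatorname{pr}_s\{\operatorname{cond}(S)\le e^\theta\}$ is jointly log-concave in $(s,\theta)$.*

**Proof:** See the Appendix.

The same proof applies to complex Gaussian data, with the degrees of freedom in Lemma 1 doubled. If the mean is estimated, replace $n$ by $n-1$.

### 2.2 Geometry of the extremal spectra

Write $\operatorname{range}(y)=\max_iy_i-\min_iy_i$. We call $T=\varphi(y)$ a *spread statistic* if $\varphi:\mathbb R^p\to\mathbb R$ has three properties:

1. It is convex and symmetric.
2. It is unchanged when a constant is added to all coordinates.
3. It tends to infinity with $\operatorname{range}(y)$.

Examples are $\log\operatorname{cond}(S)$, $\log(\operatorname{tr}S/l_p)$ and $\log(\operatorname{tr}S\operatorname{tr}S^{-1})$.

After sorting and rescaling, the constraint $\operatorname{cond}(\Sigma)\le\kappa$ is the simplex $\log\kappa\ge s_1\ge\dots\ge s_p=0$. Its vertices are the identity and the matrices (4). By Theorem 1, the probability $\operatorname{pr}_s(T\le t)$ is smallest at a vertex. The next theorem adds strictness and treats the opposite extreme.

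**Theorem 2**—*Let $T=\varphi(y)$ be a spread statistic, and let $t>\varphi(0)$ and $\kappa>1$.*

*i. The maximum of $\operatorname{pr}_\Sigma(T>t)$ over $\operatorname{cond}(\Sigma)\le\kappa$ is attained. Up to scale, every maximizer has the spectrum of one of the matrices (4).*

*ii. The minimum over $\operatorname{cond}(\Sigma)\ge\kappa$ is attained at exactly one spectrum, up to scale. It has the form $(\kappa,\nu,\dots,\nu,1)$ with $1\le\nu\le\kappa$.*

*iii. If $\Sigma$ is not a multiple of $I$, then $\operatorname{pr}_{\Sigma^a}(T>t)$ is strictly increasing in $a\ge0$.*

**Proof:** See the Appendix.

**Remark:** Rotational invariance of the noise would not be enough. Let $p=2$ and $S=\Sigma^{1/2}W\Sigma^{1/2}$, where $W$ is equally likely to be $I$ or a uniformly rotated copy of $\operatorname{diag}(1,\kappa)$. Take $1<t<\sqrt\kappa$. The event $\operatorname{cond}(S)\le t$ has positive probability at both vertices, but it is impossible when $\operatorname{cond}(\Sigma)=\sqrt\kappa$.

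For $0<q<1$, let $c_q(\Sigma)$ be the $q$-quantile of $\operatorname{cond}(S)$. Let $\overline c_q(\kappa)$ and $\underline c_q(\kappa)$ be its largest and smallest values over $\operatorname{cond}(\Sigma)=\kappa$.

**Proposition 1**—*The function $\log c_q$ is convex in $s$, and*

$$\overline c_q(\kappa)=\max_{1\le k<p}c_q\{\Sigma_k(\kappa)\},\qquad\underline c_q(\kappa)=\min_{1\le\nu\le\kappa}c_q\{\operatorname{diag}(\kappa,\nu,\dots,\nu,1)\}.\tag{6}$$

*Both envelopes are continuous, strictly increasing and unbounded on $[1,\infty)$. The worst-case inflation factor $\overline c_q(\kappa)/\kappa$ is nonincreasing.*

**Proof:** See the Appendix.

Thus the upper envelope is a maximum of $p-1$ numbers, and the lower envelope is a convex minimization in the single variable $\log\nu$. We have no formula for the maximizing $k$ at finite $n$.

## 3 Inference for the regularization parameter

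### 3.1 Exact likelihood ratio test

The natural statistic for testing $\operatorname{cond}(\Sigma)\le\kappa$ is

$$T_\kappa=2\big[\ell(S)-\ell\{\hat\Sigma(\kappa)\}\big].$$

It is available as soon as (1) has been solved.

**Corollary 1**—*$T_\kappa$ is a spread statistic. For all $n\ge p$, $\kappa>1$ and $t\ge0$,*

$$\sup_{\operatorname{cond}(\Sigma)\le\kappa}\operatorname{pr}_\Sigma(T_\kappa>t)=\max_{1\le k<p}\operatorname{pr}_{\Sigma_k(\kappa)}(T_\kappa>t).$$

**Proof:** See the Appendix.

The smallest valid critical value at level $\alpha$ is therefore the largest of $p-1$ quantiles of order $1-\alpha$. None of them involves an unknown parameter, so all can be simulated.

### 3.2 Optimal confidence bounds

For $0<\alpha<1$, inverting (6) gives

$$\hat\kappa_L=\min\{\kappa\ge1:\operatorname{cond}(S)\le\overline c_{1-\alpha}(\kappa)\},\qquad\hat\kappa_U=\min\{\kappa\ge1:\operatorname{cond}(S)\le\underline c_{\alpha}(\kappa)\}.$$

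**Theorem 3**—*For every $\Sigma$,*

$$\operatorname{pr}_\Sigma\{\hat\kappa_L\le\operatorname{cond}(\Sigma)\}\ge1-\alpha,\qquad\operatorname{pr}_\Sigma\{\operatorname{cond}(\Sigma)\le\hat\kappa_U\}\ge1-\alpha.$$

*For every $\kappa>1$, each inequality is an equality at some $\Sigma$ with condition number $\kappa$.*

*Moreover, let $\tilde\kappa\ge1$ be a nondecreasing function of $\operatorname{cond}(S)$. If it is a lower confidence bound of level $1-\alpha$ for all $\Sigma$, then $\tilde\kappa\le\hat\kappa_L$. If it is an upper confidence bound of that level, then $\tilde\kappa\ge\hat\kappa_U$.*

**Proof:** See the Appendix.

**Remark:** When $n<p$, $\operatorname{cond}(S)$ is infinite, but a valid lower bound survives for $n\ge2$. Write an $n\times p$ standard Gaussian matrix as $Z=(ZZ^T)^{1/2}V$, where $V$ has orthonormal rows and is independent of $ZZ^T$. Given $V$, the spectrum of $Z\Sigma Z^T/p$ is the sample spectrum of $p$ observations with covariance $V\Sigma V^T$. That matrix has condition number at most $\operatorname{cond}(\Sigma)$. Hence $\hat\kappa_L$ remains valid if it is computed from $l_1/l_n$ with $n$ and $p$ interchanged. We do not claim that it is then sharp.

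## 4 A Bayesian counterpart

Give $\Sigma$ the Jeffreys prior, with density proportional to $(\det\Sigma)^{-(p+1)/2}$. Let $\pi_\kappa(y)$ be the posterior probability that $\operatorname{cond}(\Sigma)\le\kappa$.

**Proposition 2**—*The posterior probability $\pi_\kappa(y)$ is jointly log-concave in $(y,\log\kappa)$. For $\kappa>1$, $-\log\pi_\kappa(y)$ is a spread statistic.*

**Proof:** See the Appendix.

By Theorem 2, the test that rejects the constraint when $\pi_\kappa$ is small also attains its frequentist size at one of the matrices (4).

## 5 High-dimensional behaviour

### 5.1 Limits of the envelopes

Fix $\kappa>1$ and $0<\gamma<1$, and put

$$\kappa_\gamma=\frac{1+\sqrt\gamma}{1-\sqrt\gamma},\qquad h=\sqrt\kappa+\frac1{\sqrt\kappa},\qquad B=\frac{(4-\gamma)h+\sqrt{\gamma\{(8+\gamma)h^2-32\}}}4.$$

Let $v<w$ be the roots of $(1-\gamma)x^2-Bx+1=0$.

**Theorem 4**—*Let $n\to\infty$ with $p/n\to\gamma$, and fix $0<q<1$.*

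*i. The upper envelope satisfies*

$$\overline c_q(\kappa)\to C_+=\frac{w^2-hw+1}{v^2-hv+1}.$$

*Any maximizing multiplicity in (6) satisfies $k/p\to f^\star\in(0,1)$, where*

$$\frac{f^\star}{(\kappa^{-1/2}-v)^2}+\frac{1-f^\star}{(\kappa^{1/2}-v)^2}=\frac1{\gamma v^2}.$$

*ii. The lower envelope satisfies*

$$\underline c_q(\kappa)\to C_-=\begin{cases}\kappa_\gamma^2,&\kappa\le\kappa_\gamma,\\[4pt]\kappa\left(\dfrac{\sqrt\kappa-\sqrt{1-\gamma}}{\sqrt{\kappa(1-\gamma)}-1}\right)^2,&\kappa>\kappa_\gamma.\end{cases}$$

**Proof:** See the Appendix.

The formulas simplify as $\kappa\to\infty$. With $\beta=(\sqrt{\gamma^2+8\gamma}-\gamma)/4$,

$$\frac{C_+}\kappa\to\frac{1-\beta^2}{(1-2\beta)^2},\qquad f^\star\to\frac{1-\beta}2.$$

In this limit the worst proportion of large eigenvalues falls from one half to one quarter as $\gamma$ rises from 0 to 1.

### 5.2 Numerical comparison

The two sides of (3) converge to $\kappa/(1-\gamma)$ and $\kappa\kappa_\gamma^2$. Table 1 compares them with the sharp limits.

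**Table 1.** Limiting bounds on $\operatorname{cond}(S)$, evaluated from the formulas above.

| $\gamma$ | $\kappa$ | Left side of (3) | $C_-$ | $C_+$ | Right side of (3) | $f^\star$ |
|---|---|---|---|---|---|---|
| 0.1 | 4 | 4.44 | 5.49 | 10.9 | 14.8 | 0.41 |
| 0.1 | 100 | 111 | 114 | 267 | 371 | 0.40 |
| 0.5 | 4 | 8 | 34.0 | 78.2 | 136 | 0.33 |
| 0.5 | 100 | 200 | 234 | 1770 | 3397 | 0.31 |

For example, suppose that $n=2p$ is large and that $\operatorname{cond}(S)=1770$ is observed. The bound $\hat\kappa_L$ is then about 100, whereas (3) yields about 52.

## 6 Application to portfolio rebalancing

Let $\Sigma_1$ and $\Sigma_2$ be the covariance matrices of asset returns in a recent and an earlier period. Suppose that the extreme eigenvalues of $\Sigma_2^{-1}\Sigma_1$ have ratio at most $\kappa$. By the Kantorovich inequality, the old minimum variance portfolio then has a variance within a factor $(\kappa+1)^2/(4\kappa)$ of the new optimum. Donoho and Ghorbani (2018) use the same relative condition number as a loss for portfolio problems.

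This bound is therefore a natural null hypothesis when deciding whether to rebalance. Unlike equality of the two matrices, it tolerates small changes. Let $S_1$ and $S_2$ come from independent Gaussian samples of sizes $n_1,n_2\ge p$.

**Proposition 3**—*Theorem 1 remains true when $y$ and $s$ are the log eigenvalues of $S_2^{-1}S_1$ and $\Sigma_2^{-1}\Sigma_1$. For every spread statistic $T=\varphi(y)$, the supremum of $\operatorname{pr}(T>t)$ under the null hypothesis above is attained at $\Sigma_2=I$, $\Sigma_1=\Sigma_k(\kappa)$ for some $1\le k<p$.*

**Proof:** See the Appendix.

## Appendix

### Proof of Lemma 1

The case $m=1$ is immediate. For $m>1$, condition on $g_1,\dots,g_{m-1}$ and take a singular value decomposition $Y_{m-1}=U(D,0)V^T$, where $D=\operatorname{diag}(e^{y^{(m-1)}_i/2})$. The vector $g'=V^Tg_m$ is conditionally standard normal. The matrix $\operatorname{diag}(U^T,1)Y_mV$ has $(D,0)$ as its first $m-1$ rows and $e^{s_m/2}g'^T/\sqrt n$ as its last row.

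An orthogonal transformation of the last $n-m+1$ columns replaces $(g'_m,\dots,g'_n)$ by its norm followed by zeros. For each $i<m$ with $g_i'<0$, change the signs of row $i$ and column $i$. Finally, delete the zero columns. These operations preserve the singular values and produce (5) with the stated arguments. ∎

### Proof of Lemma 2

Formula (5) also defines $A(a)$ for complex $a$. An entrywise check gives $A(a)=D_1A(\operatorname{Re}a)D_2$, with the unitary diagonal matrices

$$D_1=\operatorname{diag}\big(e^{i\operatorname{Im}(d-u)/2},\,1\big),\qquad D_2=\operatorname{diag}\big(e^{i\operatorname{Im}u/2},\,e^{i\operatorname{Im}b/2}\big).$$

The operator norm of a $k$th exterior power is the product of the $k$ largest singular values. Therefore

$$\|\wedge^kA(a)\|=\exp\Big\{\frac12\sum_{j\le k}\eta_j(\operatorname{Re}a)\Big\}.\tag{7}$$

Fix real $a_0,a_1$ and put $a_z=(1-z)a_0+za_1$. The map $z\mapsto\wedge^kA(a_z)$ is entire. By (7), its norm depends only on $\operatorname{Re}z$, so it is bounded on the strip $0\le\operatorname{Re}z\le1$. Apply Hadamard's three-lines theorem to its matrix coefficients between unit vectors, and take the supremum over those vectors. For $0<\mu<1$ this gives

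$$\sum_{j\le k}\eta_j(a_\mu)\le\sum_{j\le k}\bar\eta_j,\qquad\bar\eta=(1-\mu)\eta(a_0)+\mu\eta(a_1).$$

Equality holds for $k=m$, because $\sum_j\eta_j(a)=\sum_jd_j+b$ is linear in $a$.

Thus $\bar\eta$ majorizes $\eta(a_\mu)$. Equivalently, $\eta(a_\mu)$ is a convex combination of permutations of $\bar\eta$ (Marshall et al., 2011, Chap. 2). With $\theta_\mu=(1-\mu)\theta_0+\mu\theta_1$, symmetry and log-concavity of $F$ give

$$F(\eta(a_\mu),\theta_\mu)\ge F(\bar\eta,\theta_\mu)\ge F(\eta(a_0),\theta_0)^{1-\mu}F(\eta(a_1),\theta_1)^\mu.\qquad∎$$

### Proof of Theorem 1

We use the theorem of Prékopa (1973): integrating a log-concave function over some of its variables gives a log-concave function of the others.

Put $F_p=F$. For $m=p,\dots,1$ and $d\in\mathbb R^{m-1}$, define

$$F_{m-1}(d,s_m,\dots,s_p,\theta)=\mathbf E\,F_m\big(\eta(d,s_m\mathbf 1+\xi,s_m+\zeta),\,s_{m+1},\dots,s_p,\theta\big),$$

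with $\xi,\zeta$ as in Lemma 1. We claim that each $F_m$ is bounded, Borel, jointly log-concave, and symmetric in its first $m$ coordinates. Suppose that this holds for $F_m$.

The argument of $\eta$ is linear in $(d,s_m,\xi,\zeta)$. By Lemma 2, the integrand is therefore jointly log-concave in all its variables, including $\xi$ and $\zeta$. The density of $\log(\chi_j^2/n)$ is proportional to $\exp(jx/2-ne^x/2)$, which is log-concave for every $j\ge1$. Prékopa's theorem shows that $F_{m-1}$ is log-concave, and it is bounded and Borel by Fubini's theorem.

Permuting $d$ and $\xi$ together permutes rows and columns of (5), and so leaves $\eta$ unchanged. Since the $\xi_i$ are exchangeable, $F_{m-1}$ is symmetric in $d$. This proves the claim.

By Lemma 1, $\mathbf E\,F_m(y^{(m)},s_{m+1},\dots,s_p,\theta)$ does not depend on $m$. Hence $\mathbf E_sF(y,\theta)=F_0(s,\theta)$, which is log-concave. Symmetry in $s$ follows by relabelling the variables. For the last assertion, let $F$ be the indicator of $\{\operatorname{range}(y)\le\theta\}$. ∎

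### Proof of Theorem 2

Let $G(s)=\operatorname{pr}_s(T\le t)$ and $L=\log\kappa$. By Theorem 1, $G$ is symmetric and log-concave. It is constant in the direction $\mathbf 1$ and has three further properties:

1. $G>0$, because $\{\varphi<t\}$ is open and nonempty and the Wishart density is positive.
2. $G$ is real analytic. It equals $e^{-n\sum_is_i/2}$ times a Laplace transform in $(e^{-s_1},\dots,e^{-s_p})$ that is finite on the open positive orthant.
3. $G(s)\to0$ as $\operatorname{range}(s)\to\infty$, because $\operatorname{cond}(S)\ge\operatorname{cond}(\Sigma)/\operatorname{cond}(W)$.

On a line not parallel to $\mathbf 1$, the function $\log G$ is concave and analytic, and it tends to $-\infty$ in both directions. If it were affine on an interval, it would be affine on the whole line, which is impossible. So it is strictly concave on every such line.

The average of the permutations of $s$ is a multiple of $\mathbf 1$, so $G(s)\le G(0)$. Strict concavity on the line through $0$ and $s$ now gives (iii).

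For (i), rescaling reduces the constraint set to the cube $[0,L]^p$, on which $G$ attains its minimum. A point with $0<s_i<L$ is not a minimizer, by strict concavity in the $i$th coordinate. The vertices $0$ and $L\mathbf 1$ are excluded by (iii). The remaining vertices have the spectra (4).

For (ii), symmetry lets us maximize $G$ over the half-space $s_1-s_p\ge L$, with the normalization $s_p=0$. A maximizer exists by property 3 and is unique by strict concavity. By (iii), it has $s_1=L$. Uniqueness forces $s_2=\dots=s_{p-1}$. If this common value lay outside $[0,L]$, sorting and renormalizing would give a maximizer with $s_1-s_p>L$, a contradiction. ∎

### Proof of Proposition 1

The epigraph of $\log c_q$ is $\{(s,\theta):\operatorname{pr}_s(\operatorname{cond}(S)\le e^\theta)\ge q\}$, which is convex by Theorem 1.

For positive diagonal $D$ we have $\operatorname{cond}(D^{1/2}SD^{1/2})\le\operatorname{cond}(D)\operatorname{cond}(S)$. Consequently

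$$|\log c_q(s)-\log c_q(s')|\le\operatorname{range}(s-s').\tag{8}$$

The envelopes are the maximum and minimum of $c_q(s\log\kappa)$ over the compact set $\{\min_i s_i=0,\ \max_i s_i=1\}$. By (8), they are attained and continuous, and $\overline c_q(\kappa)/\kappa$ is nonincreasing. They are unbounded by (3).

The ordered sample eigenvalues have a positive joint density, so the distribution function of $\operatorname{cond}(S)$ is continuous and strictly increasing on $[1,\infty)$. Theorem 2(iii) then shows that each $c_q(s\log\kappa)$ is strictly increasing in $\kappa$. The envelopes inherit this property.

Finally, suppose that $\Sigma$ attains $t=\overline c_q(\kappa)$. Then $\operatorname{pr}\{\operatorname{cond}(S)>t\}\le1-q$ whenever the population condition number is at most $\kappa$, with equality at $\Sigma$. For $\kappa>1$, Theorem 2(i) gives the first formula in (6), and Theorem 2(ii) gives the second in the same way. The case $\kappa=1$ is trivial. ∎

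### Proof of Corollary 1

The solution of (1) has the same eigenvectors as $S$ (Won et al., 2013, Lemma 1). Optimizing over its log eigenvalues $m_1,\dots,m_p$ gives

$$T_\kappa=n\min_{\operatorname{range}(m)\le\log\kappa}\ \sum_{i=1}^p\big\{e^{y_i-m_i}-1-(y_i-m_i)\big\}.$$

This is a partial minimum of a jointly convex function over a convex set, so it is convex in $y$. It is symmetric and unchanged by adding a constant to $y$.

Each summand is nonnegative, and every feasible $m$ has some $|y_i-m_i|\ge\{\operatorname{range}(y)-\log\kappa\}/2$. Thus $T_\kappa$ tends to infinity with the range. It vanishes at $y=0$, so Theorem 2(i) applies for $t>0$. For $t=0$, the event is $\{\operatorname{cond}(S)>\kappa\}$, and the theorem applies to $\log\operatorname{cond}(S)$. ∎

### Proof of Theorem 3

Let $\kappa=\operatorname{cond}(\Sigma)$. By Proposition 1, $\hat\kappa_L>\kappa$ exactly when $\operatorname{cond}(S)>\overline c_{1-\alpha}(\kappa)$. For $\kappa>1$, $\hat\kappa_U<\kappa$ exactly when $\operatorname{cond}(S)<\underline c_\alpha(\kappa)$. Each event has probability at most $\alpha$, with equality at a matrix attaining the envelope. For $\kappa=1$ the upper bound cannot fail.

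Suppose that $\tilde\kappa>\hat\kappa_L$ at some value $c$ of $\operatorname{cond}(S)$, and choose $\kappa$ strictly between the two. Then $c<\overline c_{1-\alpha}(\kappa)$. At a matrix attaining this envelope,

$$\operatorname{pr}(\tilde\kappa>\kappa)\ge\operatorname{pr}\{\operatorname{cond}(S)\ge c\}>\alpha.$$

So $\tilde\kappa$ is not a valid lower bound.

Similarly, if $\tilde\kappa<\kappa<\hat\kappa_U$ at $c$, then $c>\underline c_\alpha(\kappa)$. At a matrix attaining that envelope, $\operatorname{pr}(\tilde\kappa<\kappa)\ge\operatorname{pr}\{\operatorname{cond}(S)\le c\}>\alpha$. ∎

### Proof of Proposition 2

The posterior law of $\Sigma^{-1}$ is Wishart with $n$ degrees of freedom and scale $(nS)^{-1}$. This is the law of a sample covariance matrix from a population with log eigenvalues $-y$. Inversion preserves the condition number, so $\pi_\kappa(y)$ is the probability in the last assertion of Theorem 1, evaluated at $(s,\theta)=(-y,\log\kappa)$. Log-concavity, symmetry and invariance under adding constants follow. Properties 1 and 3 in the proof of Theorem 2 show that $-\log\pi_\kappa$ is finite and tends to infinity with the range. ∎

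### Proof of Theorem 4

We use two published limit theorems, both in the sense of convergence in probability.

**(A)** (Silverstein and Choi, 1995; Bai and Silverstein, 1998.) Let $\Sigma$ have eigenvalues $1/\omega_1>1/\omega_2$ with multiplicities $p_1,p_2$. Suppose that $p_i/n\to\gamma_i>0$ and $\gamma_1+\gamma_2<1$, and put

$$\Psi(x)=\frac1x+\frac{\gamma_1}{\omega_1-x}+\frac{\gamma_2}{\omega_2-x}.$$

Then $l_1\to\min_{0<x<\omega_1}\Psi(x)$ and $l_p\to\max_{x>\omega_2}\Psi(x)>0$.

**(B)** (Baik and Silverstein, 2006.) Let $\Sigma=\operatorname{diag}(a,1,\dots,1,b)$ with $a\ge1\ge b>0$, let $p/n\to\gamma\in(0,1)$, and put $\psi(x)=x+\gamma x/(x-1)$. Then $l_1\to\psi(\max\{a,1+\sqrt\gamma\})$ and $l_p\to\psi(\min\{b,1-\sqrt\gamma\})$.

*Part (i): the maximizing proportion.* Rescale (4) so that $\omega_1=\kappa^{-1/2}$ and $\omega_2=\kappa^{1/2}$. For $0\le f\le1$, let $\Psi_f$ be the function in (A) with $\gamma_1=\gamma f$ and $\gamma_2=\gamma(1-f)$. Then $\Psi_f=R_f/D$, where

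$$D(x)=x^2-hx+1,\qquad R_f(x)=(1-\gamma)x+\frac1x-h+\gamma\omega_1+\gamma f(\omega_2-\omega_1).$$

In particular,

$$R_f(x')-R_f(x)=\frac{x'-x}{xx'}\{(1-\gamma)xx'-1\}.\tag{9}$$

For $0<f<1$, the critical points of $\Psi_f$ solve

$$\frac{\gamma fx^2}{(x-\omega_1)^2}+\frac{\gamma(1-f)x^2}{(x-\omega_2)^2}=1.\tag{10}$$

The left side increases from $0$ to $\infty$ on $(0,\omega_1)$, and decreases from $\infty$ to $\gamma$ on $(\omega_2,\infty)$. So there is one solution $v_f$ in the first interval and one solution $w_f$ in the second, both smooth in $f$. The left side increases with $f$ on the first interval and decreases with $f$ on the second. Hence $v_f$ and $w_f$ are strictly decreasing.

If $k/p\to f\in(0,1)$, then (A) gives $\operatorname{cond}(S)\to\rho(f)=\Psi_f(v_f)/\Psi_f(w_f)$. Since $v_f$ and $w_f$ are critical points,

$$(\log\rho)'(f)=\gamma(\omega_2-\omega_1)\Big\{\frac1{R_f(v_f)}-\frac1{R_f(w_f)}\Big\}.$$

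Both values of $R_f$ are positive. By (9), the derivative has the sign of $(1-\gamma)v_fw_f-1$. From (10),

$$(v_f,w_f)\to\Big(\min\Big\{\omega_1,\frac{\omega_2}{1+\sqrt\gamma}\Big\},\ \frac{\omega_2}{1-\sqrt\gamma}\Big)\quad\text{as }f\to0,$$

$$(v_f,w_f)\to\Big(\frac{\omega_1}{1+\sqrt\gamma},\ \max\Big\{\omega_2,\frac{\omega_1}{1-\sqrt\gamma}\Big\}\Big)\quad\text{as }f\to1.$$

Thus $(1-\gamma)v_fw_f$ decreases strictly from $\min\{1+\sqrt\gamma,\kappa\}>1$ to $\max\{1-\sqrt\gamma,1/\kappa\}<1$. It follows that $\rho$ has a unique maximizer $f^\star\in(0,1)$.

*Part (i): the maximum value.* Write $v,w,R$ for $v_f,w_f,R_f$ at $f=f^\star$, and put $P=1/(1-\gamma)$ and $\sigma=v+w$. We have $vw=P$, so (9) gives $R(v)=R(w)$. Therefore $\rho(f^\star)=D(w)/D(v)$.

Also $vR'(v)=(1-\gamma)(v-w)=-wR'(w)$, and $R'/R=D'/D$ at both critical points. Hence

$$0=\frac{vD'(v)}{D(v)}+\frac{wD'(w)}{D(w)}=\sum_{i=1}^2\frac{2P-\sigma\omega_i}{P-\sigma\omega_i+\omega_i^2}.$$

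Clearing denominators gives

$$2\sigma^2-(3P+1)h\sigma+2Ph^2+4P(P-1)=0.$$

Since $v<\omega_1<w$, we have $\sigma>\omega_1+P\omega_2$. At the point $\omega_1+P\omega_2$, the quadratic equals $(P-\omega_1^2)(P-1)(1-\omega_2^2)<0$. So $\sigma$ is its larger root, which is $B/(1-\gamma)$. This identifies $v,w$ with the roots in the statement. Thus $\rho(f^\star)=C_+$, and (10) at $x=v$ is the stated equation for $f^\star$.

*Part (i): the endpoints.* Suppose that $k/p\to f\in\{0,1\}$. Choose $f'$ strictly between $f$ and $f^\star$, and put $x=v_{f'}$ and $x'=w_{f'}$. By (9), the difference $\delta=R_f(x')-R_f(x)$ is unchanged if $f$ is replaced by $f'$. It is positive when $f=0$ and negative when $f=1$. Since $R_f(x)$ is positive and increasing in $f$, in both cases $\Psi_f(x')>0$ and

$$\frac{\Psi_f(x)}{\Psi_f(x')}=\frac{D(x')}{D(x)}\cdot\frac{R_f(x)}{R_f(x)+\delta}\le\rho(f')<C_+.$$

Adjoin $\lfloor\varepsilon n\rfloor$ independent variables of each of the two variances. By interlacing, this can only increase $\operatorname{cond}(S)$. Apply (A), bound the two extrema by the values at $x$ and $x'$, and let $\varepsilon\to0$. This gives $\operatorname{cond}(S)\le\rho(f')+o_P(1)$.

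So along any subsequence with $k/p\to f\ne f^\star$, the quantile has upper limit less than $C_+$. When $k/p\to f^\star$, it tends to $C_+$. Together with (6), this proves (i).

*Part (ii).* By (6), (8) and compactness, it suffices to minimize the limit of $\operatorname{cond}(S)$ over fixed $\nu\in[1,\kappa]$. By (B), that limit is $\psi(a)/\psi(b)$, where

$$a=\max\{\kappa/\nu,\,1+\sqrt\gamma\},\qquad b=\min\{1/\nu,\,1-\sqrt\gamma\}.$$

The function $\psi$ is positive and increasing on $(0,1-\sqrt\gamma]$ and on $[1+\sqrt\gamma,\infty)$, and $\psi(1\pm\sqrt\gamma)=(1\pm\sqrt\gamma)^2$. If $\kappa\le\kappa_\gamma$, some $\nu$ gives both $a=1+\sqrt\gamma$ and $b=1-\sqrt\gamma$. The minimum is then $\kappa_\gamma^2$.

Now let $\kappa>\kappa_\gamma$. We always have $a/b\ge\kappa$, and moving $a$ and $b$ towards $1\pm\sqrt\gamma$ until $a=\kappa b$ can only decrease the ratio. For such a pair,

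$$\frac{\psi(a)}{\psi(b)}=\kappa\,\frac{\kappa+1-\gamma-M}{\kappa(1-\gamma)+1-M},\qquad M=\kappa b+\frac{1-\gamma}b\ge2\sqrt{\kappa(1-\gamma)}.$$

The denominator is positive, and the numerator exceeds it by $\gamma(\kappa-1)$. The ratio therefore increases with $M$ and is at least $C_-$. Equality holds at $\nu=\sqrt{\kappa/(1-\gamma)}$. Since $\kappa>\kappa_\gamma$, this value lies in $[1,\kappa]$ and satisfies $\kappa/\nu>1+\sqrt\gamma$ and $1/\nu<1-\sqrt\gamma$. ∎

### Proof of Proposition 3

A common linear transformation of the two samples reduces to the case $\Sigma_2=I$ and $\Sigma_1=\Delta=\operatorname{diag}(e^{s_i})$. Given $S_2$, the matrix $S_2^{-1/2}S_1S_2^{-1/2}$ is a sample covariance matrix from the population $S_2^{-1/2}\Delta S_2^{-1/2}$. The log eigenvalues of this population are $-y'$, where $y'$ is the log spectrum of $\Delta^{-1/2}S_2\Delta^{-1/2}$. The latter is itself a sample covariance matrix, from a population with log eigenvalues $-s$.

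Let $H(s,\theta)$ be the expectation in Theorem 1 for sample size $n_1$. The two-sample expectation is then $\mathbf E_{-s}H(-y',\theta)$, with sample size $n_2$. Two applications of Theorem 1 show that it is log-concave and symmetric.

For a spread statistic, the acceptance probability is thus log-concave, symmetric and constant in the direction $\mathbf 1$. It is largest at multiples of $\mathbf 1$, and its minimum over $[0,\log\kappa]^p$ is attained at a vertex. That vertex can therefore be taken to be one of (4). ∎
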